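# Near-Linear Emerson-Lei Acceptance for Büchi Determinization with Almost No More States than History Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Turrini, Feng, Vardi and Zhang determinize an $n$-state Büchi automaton one strongly connected component (SCC) at a time. Their Emerson-Lei automaton has $3n+1$ colors, and a nondeterministic accepting SCC of size $s$ contributes a factor $2(s!)^2$ to its number of states. History trees are much fewer, but their Rabin condition is exponential. We show that Emerson-Lei acceptance almost removes this conflict. We lower the factor to at most $2\cdot4.49^s\cdot s!$, at a global cost of $1+O(1/n)$, using either $O(n\log n)$ colors and a polynomial-size acceptance formula, or a formula of size $O(n\log^3 n)$. In particular, $(1+O(1/n))\,\mathrm{hist}(n)$ states always suffice, where $\mathrm{hist}(n)$ counts history trees. More generally, for $1\le b\le n$, $O(nb)$ colors cost a factor of at most $\exp(n/2^b)$. With no extra state at all, either $O(n^2)$ colors or a formula of size $O(n^4)$ suffice. On the unchanged history-tree structure, $\Omega(n^2/\log^2 n)$ colors and exponentially many Rabin pairs are necessary in the worst case.

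## 1 Introduction

Nondeterministic Büchi automata (NBAs) are a standard way to specify $\omega$-regular properties. Reactive synthesis and probabilistic verification commonly work with deterministic automata, and their cost depends both on the number of states and on the size of the acceptance condition.

Since Safra's construction [2], these two measures have been in competition. Piterman's construction [3] has a parity condition with $2n$ colors and $O((n!)^2)$ states [4]. Schewe's history trees [4] need only $\mathrm{hist}(n)\in o((1.65n)^n)$ states, which Colcombet and Zdanowski [5] proved optimal for Rabin automata. However, they use $2^{n-1}$ Rabin pairs. Tian and Duan [7] reduced this number to $2^{\lceil (n-1)/2\rceil}$.

Li et al. [1] proposed to target deterministic Emerson-Lei automata (DELAs) and to treat each SCC separately. Let $W$ be the set of states in inherently weak SCCs. Let $D_1,\dots,D_d$ and $N_1,\dots,N_k$ be the remaining deterministic and nondeterministic SCCs. Their main theorem gives a DELA with $3n+1$ colors and at most

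$$3^{|W|}\cdot\prod_{i=1}^d 3\,|D_i|!\cdot\prod_{j=1}^k 2\,(|N_j|!)^2 \tag{1}$$

states. Its acceptance formula is a disjunction of parity conditions, so it uses little of what Emerson-Lei acceptance can express.

In this paper we use that expressive power. Rather than reserving colors for each tree node, we identify a node by a *combination* of colors that it shares with other nodes. A combination can be ambiguous. We arrange that this happens in few trees, and spend extra states only on those.

**Contributions.** First, we replace each factor $2(s!)^2$ in (1) by a number $H(s)\le 2\cdot4.49^s s!$. The price is a global factor $\exp(n/2^b)$, with either $O(nb)$ colors or a formula of size $O(nb^3)$, for any integer $1\le b\le n$ (Theorem 1). A logarithmic $b$ makes this factor $1+O(1/n)$ and keeps the acceptance condition within polylogarithmic factors of the linear lower bound (Corollary 1 and Proposition 3). Second, we remove the factor altogether with a formula of size $O(n^4)$, or with $O(n^2)$ colors. Third, we show that on the history-tree structure itself this number of colors is optimal up to $O(\log^2n)$, and Rabin conditions must be exponential (Theorem 2).

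For an arbitrary $n$-state NBA, the bounds compare as follows.

| Construction | States | Acceptance |
|---|---|---|
| Piterman [3,4] | $O((n!)^2)$ | parity, $2n$ colors |
| Li et al. [1], one SCC | $2(n!)^2$ | $3n+1$ colors |
| History trees [4,7] | $\mathrm{hist}(n)+1$ | $2^{\Theta(n)}$ Rabin pairs |
| Corollary 1 | $(1+O(1/n))\,\mathrm{hist}(n)$ | $O(n\log n)$ colors, polynomial formula |
| Corollary 1 | $(1+O(1/n))\,\mathrm{hist}(n)$ | formula of size $O(n\log^3n)$ |
| Theorem 1(2) | $\mathrm{hist}(n)+1$ | $O(n^2)$ colors, or formula of size $O(n^4)$ |

The constructions involve random choices, and their constants are large. We report no experiments. The proofs are in Appendix A.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and take logarithms in base 2. An NBA $\mathcal A=(Q,\iota,\delta,F)$ over $\Sigma$ has a set $F\subseteq\delta$ of accepting transitions. A run is accepting if it takes them infinitely often. For a word $w$, let $S_\ell$ be the set of states reached after $\ell$ letters.

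An SCC is *inherently weak* (an IWC) if all its cycles contain an accepting transition, or none does. Any other SCC is a *DAC* if each of its states has at most one successor per letter inside it, and a *NAC* otherwise.

A *transition structure* is a finite, complete, deterministic automaton without acceptance condition. A transition is *recurring* in a run if it is taken infinitely often. A DELA is a transition structure whose transitions carry sets of colors, together with a positive Boolean formula over atoms $\mathsf{Inf}(x)$ and $\mathsf{Fin}(x)$. These say that some, respectively no, recurring transition carries $x$. The *size* of a formula is its number of atom occurrences. A Rabin condition is a disjunction of *pairs* $\mathsf{Fin}(x)\wedge\mathsf{Inf}(y)$.

It is convenient to view Rabin automata as follows.

**Definition 1.** A *token automaton* consists of a transition structure, a finite set $U$ of tokens, a set $I(h)\subseteq U$ for each state $h$, and sets
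$$\mathrm{Gd}(t)\subseteq\mathrm{St}(t)\subseteq I(h)\cap I(h')$$
of *good* and *stable* tokens for each transition $t$ from $h$ to $h'$. A run is accepting if some token is stable on all recurring transitions and good on at least one. The *width* is $\max_h|I(h)|$.

A token automaton is thus a Rabin automaton with one pair per token.

An *ordered tree* is a finite set of sequences of positive integers, called nodes, closed under prefixes and older siblings. A *history tree* labels an ordered tree, its *shape*, with nonempty subsets of $Q$. Siblings have disjoint labels, and each label properly contains the union of the labels of its children. A node *hosts* the states of its label that are in no child's label. Let $\mathrm{hist}(n)$ be the number of nonempty history trees over $n$ states.

The initial tree is a root labelled $\{\iota\}$. The $a$-successor of a tree is computed in four steps.

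1. Every node gets a new youngest child, labelled with the states reached from the node's label by accepting $a$-transitions. Every old label is replaced by its set of $a$-successors.
2. A state occurring in a node is deleted from that node's younger siblings and their descendants.
3. A node whose label equals the union of its children's labels is *marked*, and its descendants are deleted.
4. Nodes with empty labels are deleted, and the remaining siblings are renumbered consecutively.

A node of the source tree is stable if it is neither deleted nor renamed. It is good if it is stable and marked.

**Proposition 1** ([4]; for transition-based NBAs see [5] and [6, Section 3.1]). *With nodes as tokens, and with the empty tree as a sink, this token automaton recognizes $L(\mathcal A)$.*

## 3 Token Automata for SCCs

Every run eventually stays in one SCC. Following [1], we build one component for $W$, one for each DAC and one for each NAC. Each component records the part of $S_\ell$ in its own set of states. It is updated from its current state, the set $S_\ell$ and the next letter.

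### 3.1 Tokens for IWCs and DACs

We keep the components of Li et al.

**Proposition 2** ([1, Lemmas 1 and 2]).

1. *There is a component for $W$ with at most $3^{|W|}$ states that emits a color in $\{1,2\}$ at each step. Some accepting run eventually stays in an IWC if and only if color $1$ is emitted finitely often.*
2. *For each DAC $D$ there is a component with at most $3\,|D|!$ states that emits a color in $[2|D|+1]$ at each step. Some accepting run eventually stays in $D$ if and only if the least color emitted infinitely often is even.*

The completeness of $\mathcal A$, assumed in [1], plays no role in these two lemmas.

If $W\ne\emptyset$, we give it one token, which is stable and good exactly when color $2$ is emitted. We give $D$ the tokens $1,\dots,|D|$. Token $i$ is stable when the color is at least $2i$, and good when it equals $2i$. All these tokens belong to every set $I(h)$.

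### 3.2 Tokens for NACs

Runs may enter a NAC $N$ at any time. We model this by an NBA $\mathcal B_N$ over $\Sigma\times2^N$, with states $N\cup\{\star\}$ and initial state $\star$. On a letter $(a,E)$ it has the $a$-transitions of $\mathcal A$ inside $N$, a nonaccepting loop on $\star$, and accepting transitions from $\star$ to all states of $E$.

The component for $N$ is the history-tree automaton of $\mathcal B_N$, with the non-root nodes as tokens. It starts in the tree reached on $(a_0,\{\iota\}\cap N)$, for an arbitrary letter $a_0$. At step $\ell$ it reads $\big(w[\ell],\ \delta(S_\ell\setminus N,w[\ell])\cap N\big)$.

Let $\mathrm{Cat}_i$ be the $i$-th Catalan number. Let $\sigma(s,i)$ count the maps $[s]\to\{0,\dots,i\}$ whose image contains $[i]$, and put
$$H(s)=\sum_{i=0}^s\mathrm{Cat}_i\,\sigma(s,i).$$

**Lemma 1.** *(1) The component for $N$ accepts if and only if some accepting run of $\mathcal A$ eventually stays in $N$. (2) For $s=|N|$, it has at most $H(s)\le2\cdot s!\cdot\min\{s!,\,4.49^s\}$ states.*

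The idea is that the root always hosts just $\star$, so a state is an ordered forest labelled over $N$. Unlike in [1], no age order between nodes is stored.

We now define
$$M(\mathcal A)=\min\Big\{\,3^{|W|}\prod_{i=1}^d3\,|D_i|!\,\prod_{j=1}^kH(|N_j|),\quad \mathrm{hist}(n)+1\Big\}.$$
Taking the product of the components, or the history-tree automaton of $\mathcal A$ itself, gives the following.

**Lemma 2.** *An $n$-state NBA $\mathcal A$ has an equivalent token automaton with at most $M(\mathcal A)$ states, width at most $n$, at most $2^n$ tokens, and at most $4^n$ distinct sets $I(h)$.*

This automaton is small, but it may have exponentially many tokens. The next section deals with them.

## 4 Compression of the Acceptance Condition

### 4.1 Acceptance for Clear Sets

A *code* with $r$ rows and $c$ columns on a finite set $\Lambda$ of *keys* assigns to each key $u$ a word $u[1]\cdots u[r]\in[c]^r$. We say that $u$ *occupies* the *cells* $(j,u[j])$ for $j\in[r]$.

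**Definition 2.** A set $X\subseteq\Lambda$ is *clear* if every key $u\in\Lambda$, whether in $X$ or not, occupies a cell that no key of $X\setminus\{u\}$ occupies.

The empty set is clear, and so is every subset of a clear set.

Consider a token automaton whose tokens are keys. A transition $t$ receives

- the color $e_{j,y}$ if no key of $\mathrm{St}(t)$ occupies $(j,y)$;
- the color $e_{i,x,j,y}$ if no key of $\mathrm{St}(t)$ occupies both $(i,x)$ and $(j,y)$;
- the color $g_{i,x}$ if exactly one key of $\mathrm{St}(t)$ occupies $(i,x)$, and this key is in $\mathrm{Gd}(t)$.

We use one of the two formulas below and discard the colors it does not mention:

$$\alpha_1=\bigvee_{u\in\Lambda}\Big(\bigwedge_{j\in[r]}\mathsf{Fin}(e_{j,u[j]})\ \wedge\ \bigvee_{i\in[r]}\mathsf{Inf}(g_{i,u[i]})\Big),$$

$$\alpha_2=\bigvee_{i\in[r],\,x\in[c]}\Big(\mathsf{Inf}(g_{i,x})\ \wedge\ \bigwedge_{j\in[r]}\ \bigvee_{y\in[c]}\mathsf{Fin}(e_{i,x,j,y})\Big).$$

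**Lemma 3.** *Suppose that every set $\mathrm{St}(t)$ is clear. (1) Each of $\alpha_1$ and $\alpha_2$ holds on exactly the accepting runs. (2) The formula $\alpha_1$ has at most $2rc$ colors and size $2r|\Lambda|$. The formula $\alpha_2$ has size $rc(rc+1)$.*

Intuitively, $\alpha_1$ tries all keys. The formula $\alpha_2$ avoids this enumeration: a key that is alone in a cell reveals its other cells through the colors $e_{i,x,j,y}$.

As an example, take the keys $111$, $122$, $212$, $221$, and a run whose stable sets cycle through the clear sets $\{111\}$, $\{111,122\}$, $\{122\}$. Cell $(1,1)$ is never vacated, so a Rabin pair attached to it would mistake the two keys for one permanent key. Our formulas are not misled, because both cells of row 2 are vacated infinitely often.

Random codes provide the clear sets we need.

**Lemma 4.**

1. *Given at most $2^n$ keys and at most $4^n$ sets of at most $n$ keys each, some code with $r=3n+1$ and $c=2n$ makes all these sets clear.*
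2. *For every integer $b\ge1$ there is a code with $|\Lambda|=2^{14b}$, $r=21b$ and $c=24b$ such that, with probability at least $1-2^{-6b}$, $12b$ independent uniform keys are pairwise distinct and form a clear set.*

### 4.2 Distribution of Tokens into Buckets

Lemmas 3 and 4(1) already give a polynomial acceptance formula. To make it near-linear, we spread the tokens over small buckets and apply Lemma 3 to each bucket.

Fix a token automaton $\mathcal T$ of width at most $n$, an integer $b\ge1$, and the code of Lemma 4(2). Let $B=\lceil n/b\rceil$. The *regular names* are the pairs in $[B]\times\Lambda$, each consisting of a *bucket* and a key. There are also $2n$ *spare names*. Every token has a fixed *list*: first one regular name, its *home*, and then all spare names in some order.

A *naming* of a set $I$ of tokens is an injective map that gives each token a name from its list, such that the keys used in each bucket form a clear set. A *move* gives one token an earlier name from its list, provided that the result is again a naming. A naming is *settled* if no move is possible. Moves only advance tokens in their lists, so applying them by any fixed rule ends in a settled naming.

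We define a token automaton $\mathcal T_b$ whose tokens are the names.

**Macrostates.** A macrostate is a pair $(h,f)$, where $f$ is a settled naming of $I(h)$. Its set of tokens is $f(I(h))$. The initial macrostate pairs the initial state of $\mathcal T$ with any settled naming.

**Transition function.** For a transition $t$ from $h$ to $h'$, the successor $(h',f')$ of $(h,f)$ is computed by a fixed rule in three steps.

1. Restrict $f$ to $\mathrm{St}(t)$.
2. Give the tokens of $I(h')\setminus\mathrm{St}(t)$ distinct unused spare names.
3. Apply moves until the naming is settled, and call the result $f'$.

**Stable and good names.** The name $f(v)$ is stable if $v\in\mathrm{St}(t)$ and $f'(v)=f(v)$. It is good if moreover $v\in\mathrm{Gd}(t)$.

**Lemma 5.** *(1) For every choice of lists, $L(\mathcal T_b)=L(\mathcal T)$. (2) For some choice of lists, $\mathcal T_b$ has at most $\exp(n/2^b)$ times as many states as $\mathcal T$.*

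A token that remains stable can only advance in its list, so its name eventually stops changing. For the size, we draw the lists at random. In most buckets all tokens then fit in their homes, which leaves nothing to remember.

## 5 Determinization of NBAs to Succinct DELAs

We apply Section 4 to the automaton of Lemma 2. The acceptance formula of $\mathcal T_b$ is a disjunction of one Rabin pair for each spare name and one copy of $\alpha_1$, or of $\alpha_2$, for each bucket.

**Theorem 1.** *Let $\mathcal A$ be an NBA with $n$ states.*

1. *For every integer $1\le b\le n$, there is a transition structure with at most $M(\mathcal A)\cdot\exp(n/2^b)$ states that recognizes $L(\mathcal A)$ under each of two Emerson-Lei conditions:*
   - *one with $O(nb)$ colors and a formula of size $n\cdot2^{O(b)}$;*
   - *one with $O(nb^3)$ colors and a formula of size $O(nb^3)$.*
2. *There is a transition structure with at most $M(\mathcal A)$ states that recognizes $L(\mathcal A)$ under each of two Emerson-Lei conditions:*
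   - *one with $4n(3n+1)$ colors and a formula of size $O(n2^n)$;*
   - *one with $O(n^4)$ colors and a formula of size $O(n^4)$.*

*The hidden constants are absolute.*

By Lemma 1, $M(\mathcal A)$ never exceeds (1). Each NAC of size $s\ge10$ saves a factor of at least $s!/4.49^s$, which is $2^{\Theta(s\log s)}$. A constant $b$ keeps the number of colors linear, as in [1], though with a larger constant. Choosing $b=\lceil2\log n\rceil$ makes the overhead vanish.

**Corollary 1.** *Every NBA $\mathcal A$ with $n\ge4$ states has two equivalent DELAs with at most*
$$e^{1/n}M(\mathcal A)\le(1+O(1/n))\,\mathrm{hist}(n)$$
*states each. One has $O(n\log n)$ colors and a formula of polynomial size. The other has a formula of size $O(n\log^3n)$.*

These bounds on the acceptance condition are optimal up to factors $O(\log n)$ and $O(\log^3n)$, by a standard argument on nested loops (cf. [16]).

**Proposition 3.** *For every $n$ there is an $n$-state NBA such that the formula of every equivalent DELA mentions at least $2n-2$ colors.*

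In Theorem 1(1), the random choices affect only the size of the automaton, never its language. In Theorem 1(2), a random code is suitable with probability at least $1/2$.

## 6 Related Work

The SCC decomposition and the components for IWCs and DACs are due to Li et al. [1]. The saving in states inside NACs comes from Schewe's history trees [4]. What is new here is that this saving can be kept, exactly or up to $1+O(1/n)$, with a small acceptance condition. We prove no lower bound on states. The published ones are $\mathrm{hist}(n)$ for Rabin automata [5] and $\Omega((0.76n)^n)$ for a wider range of conditions [8].

Recycling node names goes back to Safra [2]. The closest earlier attempt to shrink the acceptance condition of history trees is that of Tian and Duan [7], who let two nodes share an identifier when they never occur together. Emerson-Lei acceptance has also been exploited for LTL translation [14] and for determinizing Emerson-Lei automata [15]. Recent work on elevator automata [17] concerns complementation.

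Our combinatorial tools are borrowed. Clear sets come from superimposed codes [10] and Bloom filters [9]. Identifying an item from a test in which it is alone is a device of group testing [12]. Buckets with an overflow area are classical in hashing [13].

Finally, we explain what the few extra states of Corollary 1 buy. Let $\mathcal F_n$ be the *full* NBA on $n$ states, in the sense of Yan [8]. Its letters are all ways of choosing, for each ordered pair of states, no transition, a nonaccepting one or an accepting one.

**Theorem 2.** *Let $n\ge4$. Suppose that an Emerson-Lei condition on the history-tree transition structure of $\mathcal F_n$ recognizes $L(\mathcal F_n)$. (1) If it is a Rabin condition, it has at least $2^{\lfloor n/2\rfloor-2}$ pairs. (2) In any case, it has $\Omega(n^2/\log^2n)$ colors.*

On this structure, the formula of size $O(n^4)$ is therefore exponentially smaller than every Rabin condition. Moreover, adding a fraction $O(1/n)$ of states lowers the number of colors from nearly quadratic to $O(n\log n)$. Theorem 2 concerns this particular structure, and says nothing about other structures of the same size.

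## 7 Conclusion and Future Work

We showed that SCC-based determinization can reach the state count of history trees, up to a factor $1+O(1/n)$, with an Emerson-Lei formula of near-linear size. It can reach that count exactly with a formula of polynomial size.

Three questions remain. We do not know whether $O(n)$ colors suffice for $O(\mathrm{hist}(n))$ states. We also do not know whether a single condition can combine $O(n\log n)$ colors with a near-linear formula at this number of states. Lastly, an implementation would need explicit codes and lists with smaller constants.

## References

[1] Y. Li, A. Turrini, W. Feng, M. Y. Vardi, L. Zhang. Divide-and-conquer determinization of Büchi automata based on SCC decomposition. CAV 2022. arXiv:2206.13739.

[2] S. Safra. On the complexity of ω-automata. FOCS 1988.

[3] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. LMCS 3(3), 2007.

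[4] S. Schewe. Tighter bounds for the determinisation of Büchi automata. FoSSaCS 2009.

[5] T. Colcombet, K. Zdanowski. A tight lower bound for determinization of transition labeled Büchi automata. ICALP 2009.

[6] S. Schewe, T. Varghese. Determinising parity automata. MFCS 2014. arXiv:1401.5394.

[7] C. Tian, Z. Duan. Büchi determinization made tighter. arXiv:1404.1436.

[8] Q. Yan. Lower bounds for complementation of ω-automata via the full automata technique. LMCS 4(1), 2008.

[9] B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. CACM 13(7), 1970.

[10] W. H. Kautz, R. C. Singleton. Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory 10(4), 1964.

[11] A. G. D'yachkov, V. V. Rykov. Bounds on the length of disjunctive codes. Probl. Peredachi Inf. 18(3), 1982.

[12] K. Lee, K. Chandrasekher, R. Pedarsani, K. Ramchandran. SAFFRON: a fast, efficient, and robust framework for group testing based on sparse-graph codes. IEEE Trans. Signal Process. 67, 2019.

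[13] D. E. Knuth. The Art of Computer Programming, Vol. 3, Section 6.4.

[14] D. Müller, S. Sickert. LTL to deterministic Emerson-Lei automata. GandALF 2017.

[15] T. John, S. Jantsch, C. Baier, S. Klüppelholz. Determinization and limit-determinization of Emerson-Lei automata. ATVA 2021.

[16] K. Wagner. On ω-regular sets. Information and Control 43, 1979.

[17] O. Alexaj, V. Havlena, O. Lengál, Y. Li, N. Mazzocchi. Complementing Emerson-Lei elevator automata. arXiv:2606.26768.

## A Formal Proofs

For a node $u$, let $\tau_u$ be the smallest ordered tree containing $u$. Its size is one plus the sum of the entries of $u$. For $m\ge1$, exactly $2^{m-1}$ nodes have entry sum $m$.

### A.1 Proof of Lemma 1

**Statement (1): correctness.** An accepting run of $\mathcal B_N$ leaves $\star$ for a state that $\mathcal A$ can reach at that position, and then follows $\mathcal A$ inside $N$. Conversely, a run of $\mathcal A$ that eventually stays in $N$ can be copied from its last entry into $N$, or from the start if it never leaves $N$. So $\mathcal B_N$ accepts its input if and only if some accepting run of $\mathcal A$ eventually stays in $N$.

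The root is labelled $\{\star\}\cup(S_\ell\cap N)$. By induction, it hosts exactly $\star$. Indeed, successors of states in $N$ appear in the old children, states entered from $\star$ appear in the new child, and $\star$ never enters a child. Steps 2–4 preserve the union of the labels of the root's children. Hence the root is never marked, and Proposition 1 gives the claim.

**Statement (2): complexity.** There are $\mathrm{Cat}_i$ shapes with $i$ non-root nodes. A labelling is determined by sending each state of $N$ to its host, or to $0$ if it is absent. Every non-root node hosts some state, so there are at most $H(s)$ trees.

We have $\mathrm{Cat}_i\le4^i$ and $\sum_s\sigma(s,i)z^s/s!=e^z(e^z-1)^i$. Near $z=0$,
$$\sum_{i\ge0}4^ie^z(e^z-1)^i=\frac{e^z}{5-4e^z}=\frac14\sum_{m\ge1}(4/5)^me^{mz}.$$
Put $\lambda=\ln(5/4)$. Comparing coefficients, and bounding the $m$-th term by an integral over $[m,m+1]$, gives
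$$H(s)\le\frac14\sum_{m\ge1}m^se^{-\lambda m}\le\frac5{16}\int_0^\infty x^se^{-\lambda x}\,dx=\frac{5}{16\lambda}\cdot\frac{s!}{\lambda^s}\le2\cdot4.49^s\,s!.$$

For $s\ge10$ we have $4.49^s\le s!$. For $s=1,\dots,9$ the values of $H(s)$ are $2$, $8$, $62$, $752$, $12422$, $259688$, $6571742$, $195320672$ and $6669767222$. Each is at most $2(s!)^2$. ∎

### A.2 Proof of Lemma 2

Take the product of the components, with disjoint sets of tokens. A product state determines $S_\ell$, so the transitions are well defined. The product accepts if and only if some component does. By Proposition 2 and Lemma 1, this happens if and only if $\mathcal A$ has an accepting run.

A component responsible for $s$ states has width at most $s$ and at most $2^s-1$ tokens. For a NAC this holds because its non-root nodes have entry sum at most $s$. A NAC has at most $\sum_{i\le s}\mathrm{Cat}_i\le4^s$ shapes, and the other components have a constant set of tokens. The bounds on width, tokens and sets follow.

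If $\mathrm{hist}(n)+1$ is the smaller term in $M(\mathcal A)$, use Proposition 1 directly. Its trees have at most $n$ nodes, drawn from $2^{n-1}$ possible nodes, and there are at most $4^n$ shapes. ∎

### A.3 Proof of Lemma 3

**Statement (1): correctness.** Clearness has the following consequence.

$(\ast)$ If every cell of $u$ is occupied by some key of $\mathrm{St}(t)$, then $u\in\mathrm{St}(t)$.

Suppose that the run is accepting. Let $u$ be stable on all recurring transitions and good on the recurring transition $t$. By clearness, there is a row $i$ such that $u$ is the only key of $\mathrm{St}(t)$ in cell $(i,u[i])$. Thus $t$ carries $g_{i,u[i]}$. For every $j$, no recurring transition carries $e_{j,u[j]}$ or $e_{i,u[i],j,u[j]}$. Both formulas hold.

Suppose that $\alpha_1$ holds through the key $u$. By $(\ast)$, $u$ is stable on every recurring transition. Some recurring $t$ carries a color $g_{i,u[i]}$. The unique stable occupant of this cell must be $u$, so $u\in\mathrm{Gd}(t)$. The run is accepting.

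Suppose that $\alpha_2$ holds through the cell $(i,x)$. Choose a recurring $t$ carrying $g_{i,x}$, and let $u\in\mathrm{Gd}(t)$ be the unique key of $\mathrm{St}(t)$ in this cell. For each $j$, choose $y_j$ such that no recurring transition carries $e_{i,x,j,y_j}$.

Since $t$ is recurring, some key of $\mathrm{St}(t)$ occupies both $(i,x)$ and $(j,y_j)$. This key is $u$, so $y_j=u[j]$. Hence, on every recurring transition, each cell $(j,u[j])$ is occupied by a stable key. By $(\ast)$, $u$ is stable on all recurring transitions, and the run is accepting.

**Statement (2): complexity.** The counts are read off the two formulas. ∎

### A.4 Proof of Lemma 4

Choose all entries of the code independently and uniformly. Fix a set $X$ with $|X|\le c/2$ and a key $u$. In each row, the cell of $u$ is occupied by a key of $X\setminus\{u\}$ with probability at most $1/2$. The rows are independent, so
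$$\Pr[X\text{ is not clear}]\le|\Lambda|\,2^{-r}.$$

**Statement (1).** Some given set fails to be clear with probability at most $4^n\cdot2^n\cdot2^{-(3n+1)}=1/2$.

**Statement (2).** Draw $12b$ keys independently of the code. Two of them coincide with probability at most $72b^2\cdot2^{-14b}\le2^{-7b}$. Their set fails to be clear with probability at most $2^{14b-21b}=2^{-7b}$. Averaged over codes, the failure probability is at most $2^{-6b}$, so some code attains this bound. ∎

### A.5 Proof of Lemma 5

Steps 1 and 2 of the transition function produce a naming, because subsets of clear sets are clear and there are enough spare names. So $\mathcal T_b$ is well defined.

**Statement (1): correctness.** Let $(h_\ell,f_\ell)_{\ell\ge0}$ be a run of $\mathcal T_b$. Then $(h_\ell)_{\ell\ge0}$ is the run of $\mathcal T$ on the same word.

Suppose that a token $v$ is eventually always stable and infinitely often good. From some point on, its name changes only by moves. Its list is finite, so its name is eventually constant. That name is eventually always stable and infinitely often good.

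Conversely, suppose that a name $x$ is stable from step $\ell_0$ on and is infinitely often good. For $\ell\ge\ell_0$ let $v_\ell=f_\ell^{-1}(x)$. Stability of $x$ means that $v_\ell$ is stable at step $\ell$ and that $f_{\ell+1}(v_\ell)=x$. By injectivity, $v_{\ell+1}=v_\ell$. This single token is eventually always stable and infinitely often good.

**Statement (2): complexity.** For each token, choose its home and its order of the spare names uniformly, all choices being independent. Fix a set $I$ of at most $n$ tokens. We show that the expected number of settled namings of $I$ is at most $\exp(n/2^b)$. Summing over the states of $\mathcal T$ then proves the claim.

Let $I_\beta$ be the set of tokens of $I$ whose home is in bucket $\beta$. Call $\beta$ *crowded* if the home keys of $I_\beta$ are not pairwise distinct, or do not form a clear set. Let $Z$ be the union of the sets $I_\beta$ over crowded buckets.

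*Counting for fixed homes.* In a settled naming, each token outside $Z$ is at home. Otherwise it could move there: no other token has that home, and the keys used in its bucket would form a subset of a clear set.

A settled naming is therefore determined by the set $J\subseteq Z$ of tokens with spare names and by the assignment of these names. For a given $J$ there are at most $(2n)^{|J|}$ assignments. For one to be settled, each token of $J$ must rank its own name before all $2n-|J|$ unused spare names. This has probability $(2n-|J|+1)^{-|J|}\le n^{-|J|}$. Given the homes, the expected number of settled namings is thus at most
$$\sum_{J\subseteq Z}2^{|J|}=3^{|Z|}.$$

*Averaging over the homes.* Let $\chi_\beta$ be the indicator that $\beta$ is crowded. Then
$$3^{|Z|}\le\prod_{\beta\in[B]}\big(1+3^{|I_\beta|}\chi_\beta\big)=\sum_{K\subseteq[B]}\ \prod_{\beta\in K}3^{|I_\beta|}\chi_\beta. \tag{2}$$

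Let $\pi(m)$ be the probability that $m$ independent uniform keys fail to be pairwise distinct with a clear set. Since subsets of clear sets are clear, $\pi$ is nondecreasing. By Lemma 4(2), $\pi(m)\le2^{-6b}$ for $m\le12b$.

Fix $K$ and pairwise disjoint sets $J_\beta\subseteq I$ for $\beta\in K$. The probability that $I_\beta=J_\beta$ and $\chi_\beta=1$ for all $\beta\in K$ is at most
$$\prod_{\beta\in K}B^{-|J_\beta|}\,\pi(|J_\beta|).$$
Sum over these sets and drop the disjointness requirement. The term of (2) indexed by $K$ then has expectation at most $\eta^{|K|}$, where
$$\eta=\sum_{m}\binom{|I|}{m}\Big(\frac3B\Big)^m\pi(m)\le\sum_{m\ge0}\frac{(3b)^m}{m!}\,\pi(m).$$

For $m>12b$ we use $\pi(m)\le1$ and $(3b)^m\le2^{-12b}(6b)^m$. This gives
$$\eta\le2^{-6b}e^{3b}+2^{-12b}e^{6b}\le0.32^b+0.1^b\le2^{-b}.$$
Since $B\le n$, we conclude that $\mathbb E\big[3^{|Z|}\big]\le(1+\eta)^B\le\exp(n/2^b)$. ∎

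### A.6 Proof of Theorem 1 and Corollary 1

Let $\mathcal T$ be the automaton of Lemma 2.

**Statement (1).** By Lemma 5, for suitable lists $\mathcal T_b$ recognizes $L(\mathcal A)$ and has at most $M(\mathcal A)\exp(n/2^b)$ states. A run of $\mathcal T_b$ is accepting if and only if a spare name, or a name in some bucket, witnesses acceptance.

The spare names need $2n$ Rabin pairs. In each bucket, the keys of the stable names form a clear set on every transition. So Lemma 3 applies to each bucket, with a separate copy of the colors.

Since $b\le n$, we have $B\le2n/b$. With $\alpha_1$, the number of colors is at most $4n+2Brc=O(nb)$, and the formula has size $4n+2Br|\Lambda|=n\cdot2^{O(b)}$. With $\alpha_2$, both quantities are at most $4n+Brc(rc+1)=O(nb^3)$.

**Statement (2).** Use the tokens of $\mathcal T$ as keys. Lemma 4(1) gives a code with $r=3n+1$ and $c=2n$ for which all sets $I(h)$, and hence all sets $\mathrm{St}(t)$, are clear. Lemma 3 gives both conditions on the transition structure of $\mathcal T$.

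**Corollary 1.** For $n\ge4$, the value $b=\lceil2\log n\rceil$ is at most $n$. It satisfies $n/2^b\le1/n$ and $2^{O(b)}=n^{O(1)}$. ∎

### A.7 Proof of Proposition 3

Use the alphabet $\{2,\dots,2n\}$ and the states $[n]$. State $i$ loops on all letters $\ge2i$, and its loop on $2i$ is accepting. The initial state $1$ can also move to every other state on every letter. This NBA accepts a word if and only if the least letter occurring infinitely often is even.

In an equivalent DELA, let $C_2$ be the set of transitions of a reachable bottom SCC. For $i=3,\dots,2n$, let $C_i$ be the set of transitions of a bottom SCC of the restriction of $C_{i-1}$ to letters $\ge i$.

Each $C_i$ is the set of recurring transitions of some run, and it uses exactly the letters $\ge i$. So acceptance alternates along $C_2\supseteq\dots\supseteq C_{2n}$. At each of these $2n-2$ steps, a color mentioned in the formula must disappear. ∎

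### A.8 Proof of Theorem 2

**Walks between trees.** Let $h,h'$ be history trees, and let $\tau$ be a nonempty ordered tree contained in both shapes. We construct a walk $\omega(h,\tau,h')$ from $h$ to $h'$ with three properties:

- all nodes of $\tau$ are stable on every transition;
- no other node is stable on the first transition;
- no node is good on any transition.

First choose a state $p_v$ hosted by each $v\in\tau$, and read the letter consisting of nonaccepting loops on these states. The shape becomes $\tau$, and each $v$ hosts just $p_v$.

Next add the missing nodes of $h'$ one at a time, parents and older siblings first. To add a youngest child to $v$, read the letter with nonaccepting loops on all states in use and one accepting transition from $p_v$ to an unused state. Such a state exists because $h'$ has at most $n$ nodes. Step 2 removes it from the new children of the proper ancestors of $v$, so exactly one node is added.

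Finally, read the letter with nonaccepting transitions from each $p_v$ to the states hosted by $v$ in $h'$. Throughout the walk, every surviving node hosts a state, so none is marked. This proves the three properties. It also shows that all nonempty history trees are reachable.

**Accepting loops.** A *loop* is a nonempty strongly connected set of transitions between nonempty trees. Every loop is the set of recurring transitions of some run. By Proposition 1, the given condition accepts a loop if and only if some node is stable on all its transitions and good on one of them.

For a node $u$ with $|\tau_u|\le n$, let
$$Y_u=\{\,t:\ \tau_u\subseteq\mathrm{St}(t)\ \text{ and }\ \mathrm{Gd}(t)\cap\tau_u\subseteq\{u\}\,\}.$$
The walks above show that $Y_u$ is a loop through all trees whose shape contains $\tau_u$. They also show that the nodes stable throughout $Y_u$ are exactly those of $\tau_u$.

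The loop $Y_u$ is accepting. To see this, take a tree of shape $\tau_u$ in which each node $v$ hosts one state $p_v$. Read the letter with loops on all these states, of which only the loop on $p_u$ is accepting. All nodes are stable, and only the leaf $u$ is good.

For $m\ge2$, let $V_m$ be the set of nodes $u$ with $|\tau_u|=m$. It has $2^{m-2}$ elements, and $u\notin\tau_{u'}$ for distinct $u,u'\in V_m$.

**Statement (1): Rabin pairs.** Let $m=\lfloor n/2\rfloor$, and let $u,u'\in V_m$ be distinct. The loops $Y_u$ and $Y_{u'}$ share a tree of shape $\tau_u\cup\tau_{u'}$, so their union is a loop. The nodes stable throughout this union lie in $\tau_u\cap\tau_{u'}$. This set contains neither $u$ nor $u'$, so none of its nodes is good on the union. Hence the union is rejecting.

A Rabin pair satisfied by both loops would also be satisfied by their union. The $2^{m-2}$ loops $Y_u$ therefore need distinct pairs.

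**Statement (2): colors.** Let $m=\lceil2\log n\rceil+2$ and $z=\lfloor n/m\rfloor-1$, with $n$ large enough that $z\ge1$. Then $|V_m|\ge n^2$. For $u\in V_m$, let $K_u$ be the set of colors that do not occur on $Y_u$.

Take distinct $u,u_1,\dots,u_z\in V_m$, and put $\tau=\bigcup_i\tau_{u_i}$. The tree $\tau\cup\tau_u$ has at most $(z+1)m\le n$ nodes, so it is the shape of a history tree $h$. Let $C$ be the set of transitions of $\omega(h,\tau,h)$. Then $C\subseteq Y_{u_i}$ for every $i$.

The loop $Y_u\cup C$ is rejecting. Indeed, the nodes stable throughout it lie in $\tau_u\setminus\{u\}$, and none of them is good on it. Since $Y_u$ is accepting, $C$ carries a color of $K_u$. This color belongs to no $K_{u_i}$. Hence the family $(K_u)_{u\in V_m}$ is *$z$-cover-free*: no member is contained in the union of at most $z$ others.

A $z$-cover-free family with $y$ members uses at least $\min\{y,\,z(z+1)/2\}$ elements. This is a weak form of a bound attributed to Bassalygo [11], and we recall the induction on $z$. The case $z=0$ is trivial.

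If all members have at most $z$ elements, each has an element lying in no other member, so there are at least $y$ elements. Otherwise, delete a member with more than $z$ elements, and delete these elements from all other members. The remaining $y-1$ members are $(z-1)$-cover-free. So there are at least $z+1+\min\{y-1,\,z(z-1)/2\}$ elements, which suffices.

As $|V_m|\ge n^2$, the condition has at least $z(z+1)/2=\Omega(n^2/\log^2n)$ colors. ∎
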